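# Hedging Memory Horizons without Determinants: A Short Proof via Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the oracle inequality of Wang, Goude and Yao (2026) for MELO, a forecaster that aggregates base predictions with exponentially weighted least-squares (EWLS) corrections at several memory lengths. Analyses of such forecasters usually derive a regret bound in terms of leverage scores and then sum the scores with a log-determinant inequality. We replace both steps by one estimate of an integral. The estimate uses the symmetry of a quadratic about its minimiser, a rescaling, and $\cosh v\le e^{v^2/2}$. It needs no update formula, matrix inverse or determinant. The resulting proof is self-contained and recovers the theorem with all its stated constants. A small modification removes the assumption that the EWLS iterates stay bounded.

## 1 Introduction

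After a shock such as a lockdown, a least-squares forecaster with a long memory keeps fitting a regime that has ended. A short memory avoids this but adds noise in calm periods. Wang, Goude and Yao (2026), hereafter WGY, run several memory lengths side by side and aggregate them with the uncorrected forecasts. Their main result (Theorem 2, stated formally as their Theorem A.6) shows that this aggregate competes with every base forecast and with every bounded, slowly moving affine combination of the base forecasts.

Most of the work lies in the tracking bound for one memory length. WGY write the EWLS update as a Newton step and derive a potential identity by polarisation. This leaves error terms proportional to the leverage scores $\tilde z_t^\top A_t^{-1}\tilde z_t$, where $A_t$ is the discounted Gram matrix. A second lemma sums these using the Sherman–Morrison formula and the matrix determinant lemma. Leverage scores also appear in the most streamlined related analysis we know, that of Xie et al. (2026).

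We give a proof in which these terms never arise. Let $F_t$ be the discounted least-squares objective. We integrate $e^{-\eta F_t}$ twice, centring once at the new minimiser and once at the previous one. In the second integral, pairing $x$ with $-x$ extracts the learner's loss, and rescaling $x$ gives the cost of forgetting. The resulting inequality telescopes.

**Contributions.**

- We replace the potential identity and the log-determinant lemma of WGY by the single estimate (6), which rests on a one-line scalar inequality.
- We obtain their tracking bound and oracle inequality for the same algorithm, under the same hypotheses, with the same penalty. No result from online learning is invoked without proof.
- We show that the oracle inequality holds without their bounded-iterate condition once the comparator radius is at least an explicit constant.

## 2 Related Work

**Dynamic regret of discounted least squares.** Yuan and Lamperski (2020) proved path-length bounds for a projected, discounted online Newton method and aggregated over forgetting factors. Jacobsen and Cutkosky (2024) treated a discounted Vovk–Azoury–Warmuth forecaster without boundedness assumptions. They charge for comparator movement through the increments $F_t(u_{t+1})-F_t(u_t)$. Xie et al. (2026), building on Ahn et al. (2024), shortened that analysis by converting a static regret bound on rescaled data into a dynamic one. Their route still requires the static bound and a bound on its leverage terms. Our handling of the moving comparator is the same summation by parts as in these last three works. What we simplify is the bound that feeds into it.

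**Exponential weights on quadratic losses.** Integrating exponentiated losses over all linear predictors is the method of Vovk (2001); see also van der Hoeven et al. (2018). Chernov and Zhdanov (2010) extended it to discounted loss. Zhdanov and Vovk (2009) used it to analyse ridge regression, including clipped ridge regression with unbounded iterates, without forgetting and against a fixed comparator. They evaluate the Gaussian integrals and then apply the determinant lemma. Bounding such integrals by rescaling is familiar from Blum and Kalai (1999) and Hazan et al. (2007).

The closest precedent for our key step is the Gaussian exp-concavity lemma of van Erven and Koolen (2016, Lemma 10). It bounds the Gaussian average of an exponentiated quadratic surrogate loss by its value at the mean. We obtain a bound of this kind from symmetry alone, by the cosh argument used for symmetric random variables (de la Peña, 1999). Our contribution is to combine these ideas into an analysis of EWLS that evaluates no integral and loses nothing in WGY's constants.

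**Aggregation by polynomial weights.** WGY call their aggregation rule MLpol, after Gaillard et al. (2014). The version they analyse is regret matching (Hart and Mas-Colell, 2000) on linearised losses. We include the classical argument for it (Blackwell, 1956; Cesa-Bianchi and Lugosi, 2006) and claim no novelty there.

## 3 Methodology

We recall the forecaster that WGY analyse. In round $t=1,\dots,T$, the learner receives base forecasts $z_t\in\mathbb R^M$, predicts, and then sees $y_t\in\mathbb R$. Put
$$
d=M+1,\qquad \tilde z_t=(z_t^\top,1)^\top,\qquad \ell_t(w)=(\tilde z_t^\top w-y_t)^2 .
$$
All norms are Euclidean.

**Step 1. EWLS experts.** Fix $\delta>0$ and a set $\mathcal H\subset[2,\infty)$ of $K$ memory lengths. For $h\in\mathcal H$, let $\gamma=1-1/h$ and
$$
F_0(w)=\delta\|w\|^2,\qquad F_t=\gamma F_{t-1}+\ell_t,\qquad w_t=\operatorname*{arg\,min}_{w\in\mathbb R^d}F_{t-1}(w). \tag{1}
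$$
The expert with memory $h$ predicts $\check y_t^{(h)}=\tilde z_t^\top w_t$.

**Step 2. Aggregation.** Clip the $M$ base forecasts and the $K$ EWLS forecasts to $[-B,B]$, and collect them in $\tilde y_t\in\mathbb R^N$, where $N=M+K$. Write $f_j$ for the $j$th clipped base sequence. The learner predicts $\hat y_t=p_t^\top\tilde y_t$, where the probability vector $p_t$ is given by
$$
p_t\propto[S_{t-1}]_+,\qquad S_t=\sum_{s\le t}r_s,\qquad r_{t,j}=2(\hat y_t-y_t)(\hat y_t-\tilde y_{t,j}). \tag{2}
$$
Positive parts are taken coordinatewise, and $p_t$ is uniform when $[S_{t-1}]_+=0$.

## 4 Theoretical guarantee

This section gives informal statements. Appendix A contains the formal versions and complete proofs.

**Setup.** For a sequence of predictions $a$, let $L_T(a)=\sum_{t=1}^T(a_t-y_t)^2$. For a comparator path $u=(u_1,\dots,u_T)$ in $\mathbb R^d$, let
$$
L_T(u)=\sum_{t=1}^T\ell_t(u_t),\qquad P_T(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|.
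$$

**Assumptions.** The conditions of WGY are, for all $t\le T$:

- (B1) $\|\tilde z_t\|\le B_z$.
- (B2) $|y_t|\le B_y$.
- (B3) $\|u_t\|\le R$.
- (B4) $\|w_t\|\le R$ for each EWLS expert considered.

**Single-scale tracking.** One expert pays for forgetting and for the movement of the comparator.

**Theorem 1** (informal; see Theorem A.2). *Under (B1)–(B4), up to logarithmic and initialisation terms,*
$$
L_T(\check y^{(h)})\le L_T(u)+O\big(dT/h+hP_T(u)\big).
$$

Both terms have a direct explanation. Discounting inflates a $d$-dimensional volume by $\gamma^{-d/2}$ per round, which costs order $dT/h$. The objective is $O(h)$-Lipschitz on the comparator ball, which costs order $hP_T(u)$.

**Multi-scale aggregation.** The aggregate inherits the best of its experts' guarantees.

**Theorem 2** (informal; see Theorem A.3). *If also $|y_t|\le B$, then, up to the same terms,*
$$
L_T(\hat y)\le\min\Big\{\min_jL_T(f_j),\ L_T(u)+\min_{h\in\mathcal H}O\big(dT/h+hP_T(u)\big)\Big\}+8B^2\sqrt{NT}.
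$$

Corollary A.4 shows that (B4) can be dropped from Theorem 2.

**Geometric grids.** Suppose $P_T(u)>0$ and $\mathcal H$ is a geometric grid of ratio $\rho$ whose range contains $\sqrt{dT/P_T(u)}$. Some grid point is within a factor $\rho$ of this value, so the minimum over $h$ is $O\big(\rho\sqrt{dTP_T(u)}\big)$, as in WGY.

## 5 Conclusion

The tracking bound for EWLS follows from three properties of the quadratic part of its objective: it is even, it is homogeneous, and it is at most $(\delta+B_z^2h)\|x\|^2$. Together with the classical analysis of regret matching, this gives the full MELO oracle inequality.

Two limitations remain. Like WGY's theorem, ours concerns exact EWLS with clipping before aggregation, and does not cover the covariance inflation or cold start used in their experiments. Our argument also yields only an inequality, so their exact one-step identity remains useful for bounds that depend on individual residuals.

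## Appendix A. Proofs of the guarantees

We prove a scalar inequality, use it to bound the loss of one expert, and then aggregate. The last subsection is an extension that the main theorem does not need.

### A.1 Setup and notation

Let $D=B_y+B_zR$. The penalty in WGY's theorems is
$$
\Psi_h(T,P)=\delta R^2+D^2d\log\Big(1+\frac{B_z^2h}{\delta}\Big)+\frac{2D^2dT}{h}+4R(\delta+B_z^2h)P .
$$
We may assume $D>0$, since the case $D=0$ follows by letting $B_y\downarrow0$. Fix $h\ge2$, and put $\eta=1/(2D^2)$ and $\Lambda=\delta+B_z^2h$.

The quadratic part of $F_t$ is the positive definite form
$$
Q_t(x)=\gamma^t\delta\|x\|^2+\sum_{s=1}^t\gamma^{t-s}(\tilde z_s^\top x)^2 .
$$
Let $m_t=\min F_t$. The gradient of $F_t$ vanishes at $w_{t+1}$, and $\sum_{k\ge0}\gamma^k=h$. With (B1), these facts give
$$
F_t(w_{t+1}+x)=m_t+Q_t(x),\qquad Q_t(x)\le\Lambda\|x\|^2. \tag{3}
$$
Let $V_t=\int e^{-\eta Q_t(x)}\,dx\in(0,\infty)$, where all integrals are over $\mathbb R^d$. Rescaling $x$ by $\sqrt c$ gives
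$$
\int e^{-\eta cQ_t(x)}\,dx=c^{-d/2}V_t\qquad(c>0). \tag{4}
$$

### A.2 A reflection inequality

**Lemma A.1.** *If $|a|\le D$ and $s\in\mathbb R$, then*
$$
\tfrac12\big(e^{-\eta(a+s)^2}+e^{-\eta(a-s)^2}\big)\le e^{-\eta a^2}. \tag{5}
$$

*Proof.* The left side equals $e^{-\eta a^2-\eta s^2}\cosh(2\eta as)$, and $\cosh(2\eta as)\le e^{2\eta^2a^2s^2}\le e^{\eta s^2}$ because $2\eta a^2\le1$. ∎

### A.3 Dynamic regret of one EWLS expert

**Theorem A.2** (Theorem A.3 of WGY). *Under (B1)–(B4), for $h\ge2$,*
$$
L_T(\check y^{(h)})\le L_T(u)+\Psi_h(T,P_T(u)).
$$

*Proof.* **Bounding the learner's loss.** Let $a_t=\tilde z_t^\top w_t-y_t$, so that $|a_t|\le D$. By (1) and (3),
$$
F_t(w_t+x)=\gamma m_{t-1}+\gamma Q_{t-1}(x)+(a_t+\tilde z_t^\top x)^2 .
$$
Integrate $e^{-\eta F_t}$, centring first at $w_{t+1}$ and then at $w_t$:
$$
\begin{aligned}
e^{-\eta m_t}V_t
&=e^{-\eta\gamma m_{t-1}}\int e^{-\eta\gamma Q_{t-1}(x)}\,e^{-\eta(a_t+\tilde z_t^\top x)^2}\,dx\\
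&\le e^{-\eta\gamma m_{t-1}}\,e^{-\eta a_t^2}\,\gamma^{-d/2}\,V_{t-1}.
\end{aligned}
\tag{6}
$$
For the inequality, average the integrand over $x$ and $-x$, which leaves $Q_{t-1}$ unchanged, and apply (5) and then (4). Taking logarithms and summing over $t$ gives
$$
\sum_{t=1}^Ta_t^2\le\sum_{t=1}^T(m_t-\gamma m_{t-1})+2D^2\log\frac{V_0}{V_T}+D^2dT\log\frac1\gamma. \tag{7}
$$
Since $Q_T\le(\Lambda/\delta)Q_0$, equation (4) gives $V_0/V_T\le(\Lambda/\delta)^{d/2}$. Also $\log(1/\gamma)\le1/(h-1)\le2/h$. The last two terms of (7) are therefore at most the two middle terms of $\Psi_h$.

**Inserting the comparator.** In the remaining sum, $m_0=0$ and every other $m_t$ has a positive total coefficient, either $1-\gamma$ or $1$. Using $m_t\le F_t(u_t)$ and then (1),
$$
\begin{aligned}
\sum_{t=1}^T(m_t-\gamma m_{t-1})
&\le F_1(u_1)+\sum_{t=2}^T\big(F_t(u_t)-\gamma F_{t-1}(u_{t-1})\big)\\
&=L_T(u)+\gamma\delta\|u_1\|^2+\gamma\sum_{t=2}^T\big(F_{t-1}(u_t)-F_{t-1}(u_{t-1})\big).
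\end{aligned}
\tag{8}
$$
By (3) and (B4), every $v$ in the ball $\|v\|\le R$ satisfies
$$
\|\nabla F_{t-1}(v)\|\le2\Lambda\|v-w_t\|\le4R\Lambda. \tag{9}
$$
Hence (8) is at most $L_T(u)+\delta R^2+4R\Lambda P_T(u)$, which supplies the other two terms of $\Psi_h$. ∎

### A.4 Oracle inequality for the full pool

**Theorem A.3** (Theorem A.6 of WGY, with universal constant $C=8$). *Assume (B1), (B2), and (B4) for every $h\in\mathcal H$, and let $|y_t|\le B$ for all $t$. For every path $u$ satisfying (B3),*
$$
L_T(\hat y)\le\min\Big\{\min_{1\le j\le M}L_T(f_j),\ \ L_T(u)+\min_{h\in\mathcal H}\Psi_h(T,P_T(u))\Big\}+8B^2\sqrt{T(M+K)}. \tag{10}
$$

*Proof.* By (2), $p_t^\top r_t=0$, so $r_t$ is orthogonal to $[S_{t-1}]_+$. Since $S_t\le[S_{t-1}]_++r_t$ coordinatewise,
$$
\|[S_t]_+\|^2\le\|[S_{t-1}]_++r_t\|^2=\|[S_{t-1}]_+\|^2+\|r_t\|^2 .
$$
Each $|r_{t,j}|$ is at most $8B^2$, so $\|[S_T]_+\|\le8B^2\sqrt{TN}$. By convexity of the square, every expert $j$ satisfies
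$$
L_T(\hat y)-\sum_{t=1}^T(\tilde y_{t,j}-y_t)^2\le S_{T,j}\le8B^2\sqrt{TN}.
$$
The base experts give the first entry of the minimum. For an EWLS expert, clipping cannot move its prediction further from $y_t\in[-B,B]$, so Theorem A.2 gives the second entry. ∎

### A.5 Removing the bounded-iterate condition

WGY check (B4) empirically, since it does not follow from the definition of EWLS. For the aggregate, it can be replaced by a condition on the constants alone.

**Corollary A.4.** *Theorem A.3 remains true with (B4) replaced by $R\ge B/B_z$. Consequently, for any $R$, inequality (10) holds without (B4) if $R$ is replaced by $\max\{R,B/B_z\}$ in $D$ and $\Psi_h$.*

*Proof.* The proof of Theorem A.2 used (B4) twice.

The first use was to ensure $|a_t|\le D$. If $|a|>D$, multiplying $a$ and $s$ by $D/|a|$ cannot decrease the left side of (5). That side is therefore at most $e^{-\eta\min\{a^2,D^2\}}$ for all real $a$ and $s$. So (6) and (7) always hold with $\min\{a_t^2,D^2\}$ in place of $a_t^2$. This minimum bounds the loss of the clipped expert, whose absolute error is at most $|a_t|$ and at most $B+B_y\le D$.

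The second use was the gradient bound (9). For $\|v\|\le R$, differentiating the discounted sum (1) term by term gives instead
$$
\|\nabla F_{t-1}(v)\|\le2\delta R+2hB_z(B_zR+B)\le4R\Lambda .
$$

The bound of Theorem A.2 thus holds for each clipped EWLS expert, which is all that the proof of Theorem A.3 requires. Finally, enlarging $R$ preserves (B3), which gives the second claim. ∎
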